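# THE COST OF SOLVING A CONCAVE VECTOR MAXIMUM PROBLEM FOR ALL WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

KOJIMA (1971) showed that the weak Pareto solutions of a problem with $p$ objective functions are the solutions of a family of minimum component maximum problems, one for each weight vector. We determine how many evaluations are needed to solve the whole family within $\varepsilon$. The objective functions are concave and bounded on a Euclidean ball of unrestricted dimension, they are evaluated in this ball, and $p\ge2$ is fixed.

For every fixed order of smoothness $s\ge1$, the number has the exact order $\varepsilon^{-(p-1)/2-2/(3s-2)}$, even for randomized algorithms that receive derivatives of all orders. With values and gradients only, polynomials of degree four already require the order $\varepsilon^{-p/2}$ of general functions with Lipschitz gradients, whereas $\varepsilon^{-1/2}$ times a power of $\log(1/\varepsilon)$ suffices for quadratic functions. For $s>2$ and a fixed number $n\ge p$ of variables, we prove a lower bound, without a matching upper bound, whose exponent tends geometrically to $(p-1)/2$ as $n$ grows.

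## 1. A Vector Maximum Problem and Its Cost

Let $B$ be the closed unit ball of $R^n$, let $S_p=\{u\in R^p;\ u\ge0,\ \sum u_i=1\}$, and let $\mathbf 1=(1,\dots,1)$. Inequalities between vectors are componentwise. We fix $p\ge2$ and write $d=p-1$.

Consider $f=(f_1,\dots,f_p)$ with $1\le f_i\le3$ on $B$. By Theorem 2-1 of KOJIMA (1971), a point is a weak Pareto maximum of $f$ on $B$ exactly when, for some $u\in S_p$, it maximizes
$$F_u(x)=\min\{u_if_i(x);\ u_i>0\}.$$
We call $x\in B$ an *$\varepsilon$-solution for $u$* if $F_u(x)\ge\max_BF_u-\varepsilon$. To obtain the solution set by that theorem, one has to treat every $u$. Thus our problem is the following.

**Basic Problem:** Find a map $u\mapsto x(u)$ such that $x(u)$ is an $\varepsilon$-solution for every $u\in S_p$.

**Definition 1-1:** Let $s\ge1$ be real and $k=\lceil s\rceil-1$. The class $\mathcal F_s$ consists of the functions $\varphi$, of class $C^{\max(k,1)}$ near $B$, which are concave on $B$ and satisfy
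$$1\le\varphi(x)\le3,\qquad \|D^k\varphi(x)-D^k\varphi(x')\|\le\|x-x'\|^{s-k}\qquad(x,x'\in B).$$
The class $\mathcal P_\nu$ consists of the polynomials of degree at most $\nu$ which are concave on $B$ and lie between $1$ and $3$ there.

The cases $s=1,2,3$ mean Lipschitz functions, Lipschitz gradients and Lipschitz Hessians.

**Definition 1-2:** A *gradient query* at $x\in B$ returns all $f_i(x)$ and $\nabla f_i(x)$. A *full query* also returns all higher derivatives that exist at $x$. An algorithm makes queries adaptively, and may use random numbers and unlimited computation.

The *cost in dimension $n$* of a class is the least $Q$ such that some algorithm, with at most $Q$ queries, solves Basic Problem with probability at least $1/2$ whenever all $f_i$ belong to the class. The *cost* is the supremum of this number over $n$.

Throughout, $\varepsilon$ is sufficiently small. The positive constants $c$, $C$, and those implied by $O$ and $\asymp$, depend only on $p$ and on $s$ or $\nu$, unless we say otherwise.

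**Theorem 1-1:** For every $s\ge1$, the cost of $\mathcal F_s$ with full queries is
$$\asymp\ \varepsilon^{-\frac{p-1}{2}-\frac{2}{3s-2}}.$$
A deterministic algorithm using derivatives of order at most $\max(k,1)$ attains this order. The lower bound holds already for the $C^\infty$ members of $\mathcal F_s$.

**Theorem 1-2:** With gradient queries,

(i) the cost of $\mathcal P_\nu$ is $\asymp\varepsilon^{-p/2}$ for every $\nu\ge4$;

(ii) the cost of $\mathcal P_2$ is $O(\varepsilon^{-1/2}\log^{2p+3}(1/\varepsilon))$.

**Theorem 1-3:** Let $s>2$, $n\ge p$ and $l=\lfloor (n-1)/(p-1)\rfloor$. With full queries, the cost of $\mathcal F_s$ in dimension $n$ lies between
$$c\,\varepsilon^{-\frac{p-1}{2}\left(1-(1-2/s)^l\right)}\quad\text{and}\quad C\varepsilon^{-n/s},$$
where the constants may depend on $n$.

For one objective function, the order $\varepsilon^{-2/(3s-2)}$ goes back to NEMIROVSKI and YUDIN (1983) and NESTEROV (1983) when $s=1,2$. For higher orders, see MONTEIRO and SVAITER (2013), CARMON et al. (2022) and KOVALEV and GASNIKOV (2022) for upper bounds. Lower bounds are in ARJEVANI, SHAMIR and SHIFF (2019), GARG et al. (2021) and arXiv:2612.25554.

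The order $\varepsilon^{-(p-1)/2}$ is that of polyhedral approximation of convex sets (DUDLEY 1974; BRONSHTEIN and IVANOV 1975; for solution paths, GIESEN et al. 2012). Those results count points of a description. They leave open whether one evaluation can serve many weights, as it does in path following for strongly convex problems (BERGOU, DIOUANE and KUNGURTSEV 2020). SAMPAIO (2025) gives lower bounds for finding one Pareto stationary point, and CRISTOFARI et al. (2025) give upper bounds for finding sets of such points.

Theorem 1-1 shows that the two orders multiply. In the worst case, no finite order of smoothness allows continuation or interpolation to gain more than a constant factor over solving suitably chosen scalar problems independently. Theorem 1-2 shows a difference from scalar programming, where quadratic functions are already the hardest functions with Lipschitz gradients. Its part (ii), included for this comparison, follows the reduced basis idea of MADAY, PATERA and TURINICI (2002).

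## 2. Smoothed Minimum Component Maximum Problems

In this section we prove the upper bound of Theorem 1-1. For $r\in R^p$ define
$$h_r(y)=\min_{u\in S_p}\{\langle u,y-r\rangle+\tfrac12\|u\|^2\}.$$
This is the minimum component of $y-r$, smoothed as in NESTEROV (2005). It is concave, nondecreasing and differentiable, and its gradient is the minimizing $u$. In particular it is 1-Lipschitz for the maximum norm.

**Problem 2-1:** Maximize $\Phi(x)=h_r(f(x))$ on $B$.

The next lemma adapts the method of MONTEIRO and SVAITER (2013), with the damping of CARMON et al. (2022).

**Lemma 2-1:** If all $f_i\in\mathcal F_s$, then Problem 2-1 is solved within $\varepsilon$ by $O(\varepsilon^{-2/(3s-2)})$ queries of order $\max(k,1)$.

*Proof.* Let $x^*$ maximize the concave function $\Phi$, and put $\Gamma(x)=\Phi(x^*)-\Phi(x)\le2$. By summing a geometric series, it suffices to pass from a point with $\Gamma\le\Delta\le2$ to one with $\Gamma\le\Delta/2$ in $O(\Delta^{-2/(3s-2)})$ queries. Put
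$$\rho=(\Delta/12)^{3/(3s-2)},\qquad\tau=(\Delta/12)^{2/(3s-2)},\qquad\lambda=12\rho^{s-2}.$$
Then $\tau<1$, $\tau\Delta=12\rho^s$ and $\tau^2\lambda=\Delta$.

We keep two points $x,v\in B$, both initially equal to the given point. In one step, query $y=(1-\tau)x+\tau v$, and let $f^y$ be the Taylor polynomial of $f$ at $y$ of degree $\max(k,1)$. On $B'=\{x'\in B;\ \|x'-y\|\le\rho\}$ we have
$$|f_i-f_i^y|\le2\rho^s,\qquad\|\nabla f_i-\nabla f_i^y\|\le2\rho^{s-1}.$$

Let $x^+$ maximize $h_r(f^y(\cdot))-\frac\lambda2\|\cdot-y\|^2$ on $B'$. Put $e=x^+-y$ and $u=\nabla h_r(f^y(x^+))$. The two balls defining $B'$ have a common interior point. Hence the Kuhn-Tucker condition gives
$$\sum u_i\nabla f_i^y(x^+)=\mu e+\mathbf n,$$
where $\mathbf n$ lies in the normal cone of $B$ at $x^+$, $\mu\ge\lambda$, and $\mu=\lambda$ unless $\|e\|=\rho$.

Query $x^+$ and put $g=\sum u_i\nabla f_i(x^+)-\mathbf n$. Then $\|g-\mu e\|\le2\rho^{s-1}$. By concavity, every $x'\in B$ satisfies
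$$\Phi(x')\le\langle u,f(x^+)-r\rangle+\tfrac12\|u\|^2+\langle g,x'-x^+\rangle\le\Phi(x^+)+4\rho^s+\langle g,x'-x^+\rangle.$$
Adding the cases $x'=x$ and $x'=x^*$ with weights $1-\tau$ and $\tau$, we obtain
$$\Gamma(x^+)\le(1-\tau)\Gamma(x)+4\rho^s-\langle g,e\rangle+\tau\langle g,x^*-v\rangle.\tag{1}$$

Let $\gamma=\lambda/\mu$. Replace $x$ by $(1-\gamma)x+\gamma x^+$, and replace $v$ by the projection of $v+\gamma g/(\tau\lambda)$ on $B$. By (1) and the convexity of $\Gamma$, the quantity $\Gamma(x)+\frac12\tau^2\lambda\|v-x^*\|^2$ increases by at most
$$-\gamma\tau\Gamma(x)+4\rho^s+\frac{\gamma^2\|g-\mu e\|^2}{2\lambda}-\frac\lambda2\|e\|^2\ \le\ 5\rho^s-\gamma\tau\Gamma(x)-\frac\lambda2\|e\|^2.$$

Either $\gamma=1$ or $\|e\|=\rho$. So, as long as $\Gamma(x)>\Delta/2$, the quantity decreases by at least $\rho^s=\tau\Delta/12$. It is nonnegative and initially at most $3\Delta$. Hence an iterate with $\Gamma\le\Delta/2$ occurs within $36/\tau+1$ steps. We evaluate all iterates and keep the best. Q. E. D.

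**Theorem 2-1:** If all $f_i\in\mathcal F_s$, then $O(\varepsilon^{-d/2-2/(3s-2)})$ queries yield finitely many points $x^r\in B$, with their values, having the following property. For every $x^*\in B$ there are convex weights $\pi_r$ such that
$$\sum_r\pi_rf(x^r)\ge f(x^*)-\varepsilon\mathbf 1.$$

*Proof.* Let $r$ run through a $\sqrt\varepsilon$-net of $\{r\in[-3,3]^p;\ r_p=0\}$ with $O(\varepsilon^{-d/2})$ points. Let $x^r$ solve Problem 2-1 within $\varepsilon/2$.

Fix $y^*=f(x^*)$ and $u^*\in S_p$. Choose $r$ in the net within $\sqrt\varepsilon$ of $r^*=y^*+u^*-(y^*_p+u^*_p)\mathbf 1$. The function minimized in the definition of $h_r(y^*)$ exceeds its value at $u^*$ by
$$\langle u-u^*,r^*-r\rangle+\tfrac12\|u-u^*\|^2\ge-\varepsilon/2.$$
Therefore
$$\langle u^*,f(x^r)-r\rangle+\tfrac12\|u^*\|^2\ge h_r(f(x^r))\ge h_r(y^*)-\tfrac\varepsilon2\ge\langle u^*,y^*-r\rangle+\tfrac12\|u^*\|^2-\varepsilon.$$
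Thus $\max_r\langle u^*,f(x^r)-y^*\rangle\ge-\varepsilon$ for every $u^*\in S_p$. The minimax theorem gives $\pi$. Q. E. D.

For given $u$, choose $\pi$ to maximize $\min_{u_i>0}u_i\sum_r\pi_rf_i(x^r)$, and put $x(u)=\sum\pi_rx^r$. By concavity this solves Basic Problem without further queries. The upper bound of Theorem 1-1 is proved.

## 3. A Quartic Function That Separates the Weights

For the lower bounds we write $Rx=(\zeta,w)$ and $\zeta=(\theta,z)$, where $\theta\in R^d$ and $R$ is a constant. Thus $(\zeta,w)$ ranges over the ball of radius $R$. Our objective functions have the form
$$f_i=2-\sigma\{G(\zeta)+E(\zeta,w)-\langle a_i,\theta\rangle\}\qquad(i=1,\dots,p),\tag{2}$$
where $0<\sigma\le1$, $a_i\in R^d$, $G$ is convex on the ball, and $E\ge0$. Only $E$ is unknown to the algorithm.

We call $\zeta^\kappa=(\theta^\kappa,z^\kappa)$ a *test point* if $\nabla G(\zeta^\kappa)=(t^\kappa,0)$ with $t^\kappa$ in the convex hull of the $a_i$. We always take $\sigma$ so small that
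$$y_i^\kappa=2-\sigma\{G(\zeta^\kappa)-\langle a_i,\theta^\kappa\rangle\}\in[1,3].$$
The *test weight* $u^\kappa\in S_p$ is proportional to $(1/y_1^\kappa,\dots,1/y_p^\kappa)$, as in the proof of Kojima's theorem. It does not depend on $E$.

**Lemma 3-1:** Suppose that $E(\zeta^\kappa,\bar w)\le\varepsilon$ for some point $(\zeta^\kappa,\bar w)$ of the ball. Then every $\varepsilon$-solution $(\zeta,w)$ for $u^\kappa$ satisfies
$$G(\zeta)-G(\zeta^\kappa)-\langle\nabla G(\zeta^\kappa),\zeta-\zeta^\kappa\rangle+E(\zeta,w)\le A\varepsilon,\qquad A=6p/\sigma.$$

*Proof.* At $(\zeta^\kappa,\bar w)$ we have $f_i\ge y_i^\kappa-\varepsilon$. The products $u_i^\kappa y_i^\kappa$ are all equal, and $u^\kappa_i\ge1/(3p)$. Hence an $\varepsilon$-solution satisfies
$$f_i\ge y_i^\kappa-2\varepsilon/u_i^\kappa\ge y_i^\kappa-6p\varepsilon\qquad(i=1,\dots,p).\tag{3}$$
Average (3) with coefficients that express $t^\kappa$ as a convex combination of the $a_i$. Q. E. D.

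We now construct a function $G$ with about $\varepsilon^{-d/2}$ test points, each of which makes its own coordinate of $z$ large.

Let $R=\sqrt{d+2}$, let $M$ be a positive integer, and let $\delta=1/M$. The coordinates of $z$ are indexed by the words $\alpha=(\alpha_1,\dots,\alpha_j)$ with $1\le j\le d$ and letters in $\{1,\dots,M\}$. Write $\alpha^-$ for $\alpha$ without its last letter, and put $z_\emptyset=1$. For a word of length $j$ let
$$\omega_\alpha(\theta)=\delta^2+(\theta_j-\alpha_j\delta)^2.$$
Define
$$G(\theta,z)=16R^2\|\theta\|^2+\sum_\alpha\Big\{\omega_\alpha(\theta)z_\alpha^2-\frac{\delta^2}{5}z_\alpha z_{\alpha^-}\Big\}.\tag{4}$$
In Sections 3 to 5, $\kappa$ runs through the $K=M^d$ words of length $d$, and $\eta=10^{-d}/2$.

**Lemma 3-2:**

(i) On the ball of radius $R$, the quartic polynomial $G$ and its derivatives are bounded independently of $M$.

(ii) On this ball, the second derivative of $G$ in any direction $(a,h)$ is at least $\delta^2\|h\|^2/2$.

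(iii) There are $a_1,\dots,a_p$, independent of $M$, such that for every $\kappa$ there is a test point with $\theta^\kappa=\delta\kappa$, $\|z^\kappa\|^2\le1/2$ and $z^\kappa_\kappa\ge2\eta$.

*Proof.* (i) A word has at most $M$ extensions by one letter, and $\delta^2\sqrt M\le1$. Hence each homogeneous part of $G$ is bounded on the unit ball independently of $M$. Polarization bounds the derivatives.

(ii) For every real $t$,
$$\sum_{m=1}^M\frac{\delta^2}{\delta^2+(t-m\delta)^2}\le1+\pi<5.$$
Also,
$$\frac{\delta^2}5|h_\alpha h_{\alpha^-}|\le\frac14\omega_\alpha h_\alpha^2+\frac{\delta^4h_{\alpha^-}^2}{25\,\omega_\alpha}.$$
Summing first over the words with a common $\alpha^-$, and using $\delta^2\le\omega_\alpha$, we obtain for arbitrary numbers $h_\emptyset$, $h_\alpha$
$$\frac{\delta^2}5\sum_\alpha|h_\alpha h_{\alpha^-}|\le\frac12\sum_\alpha\omega_\alpha h_\alpha^2+\frac{\delta^2}5h_\emptyset^2.\tag{5}$$

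For a direction $(a,h)$ we have $h_\emptyset=0$. With $j$ denoting the length of $\alpha$, the second derivative is therefore at least
$$32R^2\|a\|^2+\sum_\alpha\big\{\omega_\alpha h_\alpha^2+8(\theta_j-\alpha_j\delta)a_jz_\alpha h_\alpha\big\}.$$
The last term in braces has absolute value at most $\frac12\omega_\alpha h_\alpha^2+32a_j^2z_\alpha^2$. Since $\|z\|\le R$, (ii) follows.

(iii) By (5), $G(\theta^\kappa,\cdot)$ is a strictly convex quadratic function. Let $z^\kappa$ be its unconstrained minimizer. Comparison with $z=0$ and (5) give $\frac12\delta^2\|z^\kappa\|^2\le\delta^2/5$.

Replacing all coordinates of $z$ by their absolute values does not increase $G$, so $z^\kappa\ge0$. Stationarity then gives
$$\omega_\alpha(\theta^\kappa)z^\kappa_\alpha\ge\frac{\delta^2}{10}z^\kappa_{\alpha^-}.$$
If $\alpha$ is an initial part of $\kappa$, then $\omega_\alpha(\theta^\kappa)=\delta^2$. Hence $z^\kappa_\kappa\ge10^{-d}$.

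Finally, by (i) the vectors $\nabla_\theta G(\zeta^\kappa)$ lie in a fixed bounded subset of $R^d$. Take for the $a_i$ the vertices of a simplex containing it. Q. E. D.

Once $\sigma$ is fixed, we take $M=\lfloor\eta/(2\sqrt{A\varepsilon})\rfloor$, so that $K\asymp\varepsilon^{-d/2}$.

**Corollary 3-1:** Under the assumption of Lemma 3-1, every $\varepsilon$-solution for $u^\kappa$ satisfies
$$z_\kappa\ge\eta\quad\text{and}\quad E(\zeta,w)\le A\varepsilon.$$

*Proof.* The two lemmata give $\frac14\delta^2\|z-z^\kappa\|^2+E\le A\varepsilon$. Hence $\|z-z^\kappa\|\le\eta$. Q. E. D.

Note that $(\zeta^\kappa,\bar w)$ lies in the ball whenever $\|\bar w\|\le1$.

## 4. Problems with Smooth Objective Functions

In this section we prove the lower bound of Theorem 1-1. We attach to every coordinate $z_\kappa$ a hard function of the type of NEMIROVSKI and YUDIN (1983), rotated at random as in WOODWORTH and SREBRO (2016). Smoothing by independent noise is also a known device (DUCHI, BARTLETT and WAINWRIGHT 2012). What we need is that it bounds derivatives of every order independently of the number of pieces.

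Let $\xi_1,\dots,\xi_J$ be independent, with density $\varrho$ proportional to $\exp(-1/(1-t^2))$ on $(-1,1)$. Define
$$\Lambda(y)=\mathbb E\max_j(y_j+\xi_j)\qquad(y\in R^J).$$

**Lemma 4-1:** The function $\Lambda$ is convex and $C^\infty$, and has the following properties.

(i) $\max_jy_j\le\Lambda(y)\le\max_jy_j+1$.

(ii) Near a point $y$, any coordinates with $y_j<\max_iy_i-2$ may be omitted from the definition of $\Lambda$.

(iii) $\|D^m\Lambda\|\le C_m$ for every $m\ge1$, where $C_m$ does not depend on $J$.

*Proof.* Only (iii) needs an argument. For $i\ge1$ the variables $H_i(\xi_j)$, where $H_i=\varrho^{(i)}/\varrho$, have mean zero and finite variance. Put $H_0=1$. Let $v$ be a unit vector. Differentiating the shifted density, we find
$$D^m\Lambda(y)[v,\dots,v]=\mathbb E\big[\{\max_j(y_j+\xi_j)-\max_jy_j\}Z\big],$$
where
$$Z=\sum_{i_1+\dots+i_J=m}\frac{m!}{i_1!\cdots i_J!}\prod_j(-v_j)^{i_j}H_{i_j}(\xi_j).$$

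Let $Z_I$ collect the terms with $\{j;\ i_j>0\}=I$. By independence, different $Z_I$ are orthogonal. Since $|v_j|\le1$, we have $\mathbb EZ_I^2\le C'_m\prod_{j\in I}v_j^2$. Thus
$$\mathbb EZ^2\le C_m'\prod_j(1+v_j^2)\le3C'_m.$$
The factor in braces has absolute value at most $1$. Now (iii) follows by the Cauchy-Schwarz inequality and polarization. Q. E. D.

*Proof of the lower bound of Theorem 1-1.* Call $\kappa$ *open* at a point if $z_\kappa>\eta/2$. At any point of the ball, at most $m_0=4R^2/\eta^2$ words are open.

Let $T$ be a positive integer and $\gamma=\eta T^{-3/2}/(10\sqrt{m_0})$. Let $v_{\kappa,j}$ $(1\le j\le T)$ be a uniformly distributed orthonormal system of $KT$ vectors in the space $R^{n'}$ of the variable $w$. Put
$$y_0=0,\qquad y_{\kappa,j}=10T\Big(\frac{z_\kappa}\eta-\frac12\Big)-4j-\frac{\langle v_{\kappa,j},w\rangle}\gamma,\qquad E=\gamma^s\Lambda(y).$$

The linear part of the map $(\zeta,w)\mapsto y$ has norm at most $C/\gamma$. By Lemma 4-1, $E$ is convex, $0\le E\le C$ on the ball, and $\|D^mE\|\le C\gamma^{s-m}$ for $1\le m\le k+1$. It follows that $D^kE$ has a bounded Hölder constant of exponent $s-k$. For $s=1$ this is immediate. For $s>1$, use $m=k+1$ at distances below $\gamma$, and $m=k$ at larger distances.

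None of these bounds depends on $M$, $T$ or $n'$. We can therefore fix $\sigma$, depending only on $p$ and $s$, so that the functions (2) belong to $\mathcal F_s$. We then choose $M$ as in Section 3, and take the largest $T$ with
$$\gamma^sT/2>A\varepsilon.\tag{6}$$
Thus $T\asymp\varepsilon^{-2/(3s-2)}$.

Next we check the assumption of Lemma 3-1. Let $\bar w$ be $10T\gamma/\eta$ times the sum of all $v_{\kappa',j}$ with $\kappa'$ open at $\zeta^\kappa$. Then $\|\bar w\|\le1$, and every coordinate of $y$ except $y_0$ is at most $-4$. Hence $E(\zeta^\kappa,\bar w)=0$.

Consider an algorithm with $Q<KT/m_0$ queries. We first run it against a modified oracle. At each query, this oracle *releases*, for every open $\kappa$, the first vector of $v_{\kappa,1},\dots,v_{\kappa,T}$ not yet released, if there is one. It answers as if $\Lambda$ contained only $y_0$ and the coordinates belonging to released vectors.

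Given the history of this run, an unreleased vector is uniformly distributed on a sphere in a space of dimension at least $n'-KT$. Apply Chebyshev's inequality to each of the $Q$ queries and each of the $K$ outputs $x(u^\kappa)$. With probability tending to $1$ as $n'\to\infty$, each of these points satisfies
$$|\langle v,w\rangle|\le\gamma/2\tag{7}$$
for all vectors $v$ that are unreleased when the point is chosen.

Suppose that (7) holds, and consider a query. If $\kappa$ is not open, its unreleased coordinates are at most $y_0-7/2$. If $\kappa$ is open, its coordinates that remain unreleased lie at least $3$ below the one just released. By Lemma 4-1 (ii), the modified oracle gives the true answer. Thus the two runs coincide.

At most $m_0Q<KT$ vectors are released, so some $v_{\kappa,T}$ is never released. If $x(u^\kappa)$ were an $\varepsilon$-solution, Corollary 3-1 and (7) would give $y_{\kappa,T}\ge T-1/2$ there. Hence $A\varepsilon\ge E\ge\gamma^sT/2$, contrary to (6).

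For large $n'$, the algorithm therefore fails with probability greater than $1/2$ on some instance. The cost is at least $KT/m_0$. Q. E. D.

## 5. Problems with Polynomial Objective Functions

A polynomial cannot hide a variable locally as $\Lambda$ does, and one gradient may carry information on all test points at once. We therefore replace the counting of Section 4 by a trace identity, that of the Poisson kernel of a contraction. A lower bound of similar product form, for finding several eigenvectors, was proved by a different method by SIMCHOWITZ, EL ALAOUI and RECHT (2018).

**Lemma 5-1:** Fix $K$, $m$ and $\tau>0$. Let $b_1,\dots,b_K$ be fixed orthonormal vectors in $R^{n'}$, and let $U$ be a uniformly distributed orthogonal matrix. Suppose that a procedure adaptively asks for $m$ products of the form $Ux$ or $U^{T}x$. Then, with probability tending to $1$ as $n'\to\infty$, uniformly over procedures, there is a $\kappa$ such that
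$$\Big\|w-Uw-\sum_{\kappa'}c_{\kappa'}b_{\kappa'}\Big\|\ge\sqrt{\frac K{K+2m}}\,|c_\kappa|-\tau\tag{8}$$
whenever $\|c\|\le R$, $\|w\|\le R$, and $Uw$ is among the products asked for.

*Proof.* By orthogonalization, we may assume that the procedure produces orthonormal vectors $x_1,\dots,x_m$ and their images $y_i=Ux_i$. At step $i$ it either chooses $x_i$ and receives $y_i$, or chooses $y_i$ and receives $x_i$. The vectors $w$ in question lie in the span of the $x_i$.

A received $y_i$ is conditionally uniform on the unit sphere orthogonal to $y_1,\dots,y_{i-1}$. So its inner products with $x_1,\dots,x_i$ and with all $b_\kappa$ have mean square at most $1/(n'-m)$. The same holds with $x$ and $y$ interchanged.

Assume first that all these inner products are zero. Place the vectors isometrically in $R^{K+2m}$, and put $N=\sum y_ix_i^T$. For $j\ge1$, expand $\operatorname{tr}N^j$ and $\langle N^jb_\kappa,b_{\kappa'}\rangle$ into products of inner products. In each product, the vector received at the latest step that occurs gives a zero factor. Hence
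$$\operatorname{tr}N^j=0,\qquad\langle N^jb_\kappa,b_{\kappa'}\rangle=0\qquad(j\ge1).\tag{9}$$
In particular $N$ is nilpotent.

Let $V=(I-N)^{-1}=\sum_{j\ge0}N^j$. Let $\Pi=I-N^TN$, which is the projection on the orthogonal complement of the $x_i$, and let $W=\Pi V$. Since $NV=V-I$,
$$W^TW=V^TV-(V^T-I)(V-I)=V+V^T-I.$$
By (9), $\operatorname{tr}W^TW=K+2m$, and the vectors $Wb_\kappa$ are orthonormal. Therefore the vectors $g_\kappa=W^TWb_\kappa$ satisfy
$$\sum_\kappa\|g_\kappa\|^2\le K+2m,\qquad\langle g_\kappa,b_{\kappa'}\rangle=\delta_{\kappa\kappa'}.$$

If $w$ lies in the span of the $x_i$, then $Uw=Nw$ and $W(w-Nw)=\Pi w=0$. So the inner product of $g_\kappa$ with the vector on the left of (8) is $-c_\kappa$. Choosing the shortest $g_\kappa$ gives (8) with $\tau=0$, for all $w$ in this span.

Finally, the configurations of the vectors $b_\kappa,x_i,y_i$ in $R^{K+2m}$ form a compact set. Both sides of (8) are continuous in the configuration, uniformly in the bounded coefficients of $w$ and $c$. Thus (8) holds with the given $\tau$ whenever the inner products above are sufficiently small. This event has probability tending to $1$. Q. E. D.

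*Proof of Theorem 1-2 (i).* If $\varphi\in\mathcal P_\nu$, two applications of the inequality $\max_B\|\nabla P\|\le(\deg P)^2\max_B|P|$ of KELLOGG (1928) show that $2+(\varphi-2)/\nu^4\in\mathcal F_2$. Theorem 2-1, with accuracy $\varepsilon/\nu^4$, gives the upper bound.

For the lower bound, let $T=\lceil\varepsilon^{-1/2}\rceil$, and use (2) and (4) with
$$E=\Big\|w-Uw-T^{-1/2}\sum_\kappa z_\kappa b_\kappa\Big\|^2.$$
This is a convex quadratic function with $0\le E\le9R^2$ on the ball. Hence $f_i\in\mathcal P_4$ for a $\sigma$ depending only on $p$.

We check the assumption of Lemma 3-1. Fix $\kappa$ and put $b=T^{-1/2}\sum_{\kappa'}z^\kappa_{\kappa'}b_{\kappa'}$, so that $\|b\|^2\le1/(2T)$. As $n'\to\infty$, the inner products between distinct vectors among $b,Ub,\dots,U^jb$ tend to zero in probability, for every fixed $j$. This follows by induction on $j$ from the conditional uniformity used in Lemma 5-1. Put
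$$\bar w=\sum_{j=0}^{T-1}\Big(1-\frac jT\Big)U^jb,\qquad\text{so that}\qquad\bar w-U\bar w-b=-\frac1T\sum_{j=1}^{T}U^jb.$$
With probability tending to $1$, we have for all $\kappa$
$$\|\bar w\|^2\le2T\|b\|^2\le1,\qquad E(\zeta^\kappa,\bar w)\le2\|b\|^2/T\le\varepsilon.$$

A gradient query can be answered with one product by $U$ and one by its transpose. Let an algorithm make $Q$ queries. We also ask for $Uw$ at its $K$ outputs $x(u^\kappa)$, so that $m=2Q+K$.

Apply Lemma 5-1 with $\tau=\frac12\eta\sqrt{K/(T(K+2m))}$. If all outputs are $\varepsilon$-solutions, then (8) and Corollary 3-1 give
$$A\varepsilon\ge\frac{K\eta^2}{4T(3K+4Q)}.$$
Thus an algorithm that succeeds with probability at least $1/2$ for large $n'$ has $Q\ge cK\varepsilon^{-1/2}\ge c\,\varepsilon^{-p/2}$. Q. E. D.

*Proof of Theorem 1-2 (ii).* Write $f_i(x)=f_i(0)+\langle b_i,x\rangle-\frac12\langle A_ix,x\rangle$. Then $\|b_i\|\le1$ and $0\le A_i\le4I$. After one query at $0$, each gradient query gives one product with every $A_i$.

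Given $u\in S_p$, put $v_i=\max(u_i,\varepsilon)$. The maximizer of $\langle v,f(x)\rangle-\frac\varepsilon2\|x\|^2$ on $B$ maximizes $\langle u,f\rangle$ within $C\varepsilon$. It has the form
$$X(v,\lambda)=\Big(\lambda I+\sum v_iA_i\Big)^{-1}\sum v_ib_i,\qquad\varepsilon\le\lambda\le p.$$
The map $X$ is holomorphic where all parameters have positive real parts, and there $\|X\|\le\sum|v_i|/\operatorname{Re}\lambda$.

Cover $[\varepsilon,p]^{p+1}$ by $O(\log^{p+1}(1/\varepsilon))$ products of intervals $[a,2a]$ with $\varepsilon\le a\le p$. On the corresponding products of discs with centre $3a/2$ and radius $a$, we have $\|X\|\le C/\varepsilon$. Hence Chebyshev interpolation with $O(\log(1/\varepsilon))$ nodes in each variable reproduces $X$ within $\varepsilon$ on each box.

There are $O(\log^{2p+2}(1/\varepsilon))$ nodes in all. The matrices have condition numbers $O(1/\varepsilon)$, so the conjugate gradient method computes $X$ at one node within $\varepsilon^2$ by $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ queries. Let $L$ be the span of the computed vectors. The Lebesgue constants are $O(1/\varepsilon)$, so every maximizer above is within $C\varepsilon$ of its projection on $L$, which lies in $B$.

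Thus restriction to $L\cap B$ loses at most $C\varepsilon$ in every weighted sum. By the minimax theorem, for each $x^*\in B$ some $x\in L\cap B$ has $f(x)\ge f(x^*)-C\varepsilon\mathbf 1$. Finally, $\dim L$ more queries determine $f$ on $L$. We solve Basic Problem there, after replacing $\varepsilon$ by $\varepsilon/C$. Q. E. D.

The quartic functions used here are concave on the feasible set, as in Assumption 6-1 of KOJIMA (1971). We do not determine the cost for polynomials concave on the whole space, or the cost of $\mathcal P_3$.

## 6. Problems with a Fixed Number of Variables

The preceding examples have many variables. In this section we replace (4) by a convex function of few variables whose minimizers oscillate rapidly. The way of making a prescribed oscillation optimal comes from the theory of optimal growth (BOLDRIN and MONTRUCCHIO 1986). Constants may now depend on $n$.

*Proof of Theorem 1-3.* Taylor polynomials at the points of a $c\varepsilon^{1/s}$-net of $B$ determine $f$ within $\varepsilon/3$. This gives the upper bound.

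For the lower bound, put $R=\sqrt n$ and $\beta=1-2/s$. Let $0<e\le1$, and let $C_1$ be a large constant. Define
$$m_j=\lceil e^{-\beta^{l-j}/s}\rceil,\qquad b_{l+1}=e,\qquad b_j=C_1m_j^2b_{j+1}\qquad(j=l,\dots,1).$$
By induction, $b_{j+1}\asymp e^{\beta^{l-j}}$. Hence
$$b_j\le C,\qquad b_{j+1}m_j^s\le C.\tag{10}$$
Write $m=m_l=\max_jm_j$, and consider
$$G_0(t_1,\dots,t_l)=b_1t_1^2+\sum_{j<l}b_{j+1}\{t_{j+1}-\sin(2\pi m_jt_j)\}^2.$$

On the ball of radius $R$, the second derivative of the $j$-th summand in a direction $h$ is at least
$$b_{j+1}h_{j+1}^2-8\pi^2(R+2)b_{j+1}m_j^2h_j^2.$$
If $C_1\ge16\pi^2(R+2)$, the second derivative of $G_0$ is therefore at least $\frac12\sum b_jh_j^2\ge\frac12C_1m^2e\|h\|^2$.

Choose $t_l$ among the $m$ multiples of $1/m$ in $[-\frac12,\frac12)$. Given $t_{j+1}$, choose $t_j$ among the $m_j$ points of this interval that are congruent to $\arcsin(t_{j+1})/(2\pi m_j)$ modulo $1/m_j$. We obtain
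$$\prod_jm_j\ge e^{-(1-\beta^l)/2}$$
points. Two of them differ by at least $1/m$ in the last coordinate in which they differ. At each of them, $\nabla G_0=(2b_1t_1,0,\dots,0)$.

Let $G(\zeta)$ be the sum of $d$ copies of $G_0$ in separate variables, and let $\theta$ consist of their first variables. For suitable fixed $a_i$, the products of the above points are $K\ge e^{-d(1-\beta^l)/2}$ test points $\zeta^\kappa$, at mutual distances at least $1/m$.

Let $w$ be one more real variable. Any remaining variables are not used. Let $\chi$ be a $C^\infty$ function with values in $[0,1]$, supported in the open unit ball and equal to $1$ on the ball of radius $1/2$. For independent random signs $\varsigma_\kappa$, put
$$E=e\Big\{w^2+\frac14-w\sum_\kappa\varsigma_\kappa\,\chi\big(2m(\zeta-\zeta^\kappa)\big)\Big\}.$$

The supports in this sum are disjoint. So $E\ge0$ and $E(\zeta^\kappa,\varsigma_\kappa/2)=0$. The second derivative of $E$ in a direction $(h,h')$ is at least $e(h'^2-C_2m^2\|h\|^2)$, where $C_2$ does not depend on $C_1$. Thus $G+E$ is convex on the ball if $C_1\ge2C_2$.

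By (10) and the interpolation argument of Section 4, the functions (2) belong to $\mathcal F_s$ for some $\sigma$ independent of $e$. We now take $e=8A\varepsilon$. By Lemma 3-1, an $\varepsilon$-solution for $u^\kappa$ satisfies
$$\tfrac14C_1m^2e\|\zeta-\zeta^\kappa\|^2+E\le e/8.$$
Hence $\|\zeta-\zeta^\kappa\|\le1/(4m)$, so that $E=e(w-\varsigma_\kappa/2)^2$, and $w$ has the sign $\varsigma_\kappa$.

A solution of Basic Problem thus determines all $K$ signs, while the answer to a query depends on at most one of them. With at most $K-2$ queries, the probability of success is at most $1/4$. Q. E. D.

We do not know the exact exponent for fixed $n$.

## 7. The Cost of Objects and Constraints

Section 7 of KOJIMA (1971) exchanges the objective functions and the constraint functions of a problem. We show that this exchange does not affect the order of the cost when the levels of the constraints also vary. In this section $p,q\ge1$, and constants may depend on $q$.

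**Problem 7-1:** For every $u\in S_p$, and every $r\in R^q$ such that $X_r=\{x\in B;\ g(x)\le r\}$ is nonempty, find $x\in B$ with
$$g(x)\le r+\varepsilon\mathbf 1,\qquad F_u(x)\ge\max_{X_r}F_u-\varepsilon.$$

A query now concerns both $f$ and $g$, and the cost is defined as before.

**Theorem 7-1:** If the functions $f_i$ and $4-g_j$ range over $\mathcal F_s$, the cost of Problem 7-1 with full queries is
$$\asymp\varepsilon^{-\frac{p+q-1}2-\frac2{3s-2}}.$$
If they range over $\mathcal P_\nu$ with $\nu\ge4$, its cost with gradient queries is $\asymp\varepsilon^{-(p+q)/2}$.

*Proof.* Put $f_{p+j}=4-g_j$. For the upper bounds, apply Theorem 2-1 to these $p+q$ functions, rescaling the polynomials as in Section 5. Given $u$ and $r$, maximize $\min_{u_i>0}u_i\bar f_i$ over the convex combinations $(\bar f,\bar g)$ of the computed values that satisfy $\bar g\le r+\varepsilon\mathbf 1$. The same combination of the computed points has the required properties.

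For the lower bounds, use the examples of Sections 4 and 5 with $p+q$ functions. For the test point $\kappa$, take $u$ proportional to $(1/y_1^\kappa,\dots,1/y_p^\kappa)$, and take $r_j=4-y^\kappa_{p+j}+\varepsilon$. The point $(\zeta^\kappa,\bar w)$ is then feasible. Hence any answer to Problem 7-1 for $(u,r)$ satisfies (3) for all $p+q$ functions, with $p+q$ in place of $p$. The proofs of the lower bounds used the outputs only through (3). Q. E. D.
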